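# How Large Should a Sub-Batch Be? Sharp Coverage Guarantees for BatchRank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learned count-min sketch gives explicit counters to the fraction $q$ of keys that a predictor scores highest. Its error is governed by the *coverage*, the share of the stream that these keys carry. Du, Wang and Mitzenmacher (2021) train the predictor with BatchRank, a heuristic objective that standardizes scores within random sub-batches of $K$ keys. This objective does not contain $q$. We ask which $q$ it trains for, and show that the answer is $q\approx 1/K$. For every input distribution, the squared loss of coverage is at most $50\,(Kq+1/(Kq))$ times the suboptimality of the objective, and this factor is tight up to a constant for every $K$ and every $q\le 1/8$. For any fixed input with a positive continuous density at the cutoff, we find the exact asymptotic relation between the two losses. Under Zipf's law the strongest guarantee is obtained at $K\approx 0.93/q$, and the scaling changes at Zipf parameter $1/2$.

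## 1. Introduction

Learning-augmented frequency estimation (Hsu et al., 2019) uses a predictor to choose keys that are counted exactly, and sends the other keys to a sketch. Du et al. (2021) observed that the predictor should be trained for the coverage of the keys it chooses. Since coverage is not differentiable, they proposed a substitute, BatchRank. It draws $K$ keys, standardizes their scores to have mean zero and variance one, and rewards the inner product of these scores with the true frequencies.

Coverage depends on the budget $q$, the fraction of keys that receive a counter. BatchRank is never told the budget. Nevertheless, in the experiments of Du et al., $K=64$ beats $K=8$ at budgets of 1% and 2%, and loses at 5% and above. They recommend a larger $K$ when space is scarce, and leave the analysis of the objective open. We ask: *for which budget is BatchRank with sub-batch size $K$ a faithful substitute for coverage?*

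Write $\Delta_q(g)$ for the coverage that a predictor $g$ loses against the best predictor, and $R_K(g)$ for its loss in the BatchRank objective. Our contributions are the following.

- We prove that $\Delta_q(g)^2\le 50\,(Kq+1/(Kq))\,R_K(g)$, assuming only that frequencies are nonnegative and have finite mean. At $K\approx1/q$ the guarantee is independent of the budget, the skew and the number of keys.
- We show that the factor $Kq+1/(Kq)$ is necessary. Sub-batches can be too large as well as too small.
- For a fixed input and $K\ge 3$, we show that the least value of $R_K$ compatible with losing coverage $\varepsilon$ is asymptotic to an explicit constant times $\varepsilon^{3/2}$. We evaluate this constant for Zipfian input with every parameter $p>0$.
- When the budget is known only to lie in $[q_0,1/8]$, the best single sub-batch size incurs a factor $\Theta(q_0^{-1/2})$. A random sub-batch size reduces this to $\Theta(\log(1/q_0))$, which is optimal.

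Proofs are collected in Appendix A.

### 1.1. Related Work

**Learned Frequency Estimation** Aamand et al. (2019) sharpened the analysis of learned sketches, and Aamand et al. (2023; 2025) gave better algorithms. Recent work studies how to divide the space (Inami & Matsui, 2026) and how much a heavy hitter oracle helps (Schmierer & Bercea, 2026). These analyses take the predictor as given. We know of no earlier guarantee for BatchRank.

**Surrogate Losses** Comparing losses through a calibration function follows Bartlett et al. (2006) and Steinwart (2007). Within one sub-batch, BatchRank is a centered form of the spherical score (see Gneiting & Raftery, 2007) and a relative of the cosine ranking loss (Qin et al., 2008). The Cauchy–Schwarz argument that identifies its maximizer is standard. The weight $W_K$ in Section 4 plays the role of the weight function of a proper loss, which Buja et al. (2005) tailor to a decision threshold.

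**Ranking** The closest results are the regret bounds of Cossock & Zhang (2008), Ravikumar et al. (2011) and Buffoni et al. (2011). There the surrogate and the ranking metric are evaluated on the same list, which is part of the data. Our metric concerns a quantile of the whole population, as in Clémençon & Vayatis (2007), while the list length is a free parameter that we wish to optimize. Yan et al. (2026) correct mini-batch correlation losses toward their full-population versions. For coverage, our lower bound shows that enlarging the sub-batch can weaken the guarantee.

## 2. Preliminaries

**Keys and Predictors** A random key has features $X$ and frequency $f\ge0$, scaled so that $\mathbb E f=1$. We call the law of $(X,f)$ the *input*, and put $m(X)=\mathbb E[f\mid X]$. We assume $X$ has no atoms, which can be arranged by appending an independent uniform coordinate to break ties. A predictor is a measurable real function $g$ of $X$.

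**Coverage** At budget $q\in(0,1)$, the predictor screens a set $H$ of probability $q$ such that $g(x)\ge g(x')$ whenever $x\in H$ and $x'\notin H$. Our results hold for every choice of such a set. Define

$$\mathrm{Cov}_q(g)=\mathbb E[m1_H],\qquad \Delta_q(g)=\mathrm{Cov}_q(m)-\mathrm{Cov}_q(g)\ge0 .$$

A one-row sketch of width $B$ with unscreened frequency vector $\boldsymbol f'$ has expected weighted error $(\|\boldsymbol f'\|_1^2-\|\boldsymbol f'\|_2^2)/B$. For $n$ independent keys, this error divided by $n^2/B$ tends to $(1-\mathrm{Cov}_q(g))^2$. This limit exceeds the best possible one by at most $2\Delta_q(g)$.

**BatchRank** Draw $K\ge2$ independent keys, and let $\boldsymbol g,\boldsymbol m\in\mathbb R^K$ list their values of $g$ and $m$. Let $z_i=(g_i-\bar g)/\sigma$, where $\sigma^2=\frac1K\sum_i(g_i-\bar g)^2$, and let $z_i=0$ if $\sigma=0$. The objective to be maximized and its regret are

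$$J_K(g)=\frac{\mathbb E[z_1f_1]}{\sqrt{K-1}},\qquad R_K(g)=J_K(m)-J_K(g).$$

The divisor is the largest possible value of $z_1$. It does not affect which predictors are preferred, and it puts all sub-batch sizes on a common scale.

**Proposition 2.1.** *For every predictor, $0\le R_K(g)\le2\,\mathbb E|g-m|$. For each $K$, the constant $2$ is the best possible.*

**Remark.** The four other losses of Du et al. can lose almost all the coverage even when minimized exactly. They fit the conditional mean of $\ln f$ or the conditional median of $f$, with keys either unweighted or weighted by $f$. Let a fraction $q\le1/2$ of the keys have type I and the rest type II, and let $T\to\infty$ (we omit the scaling of $f$).

- Let type I have $f=T^2$ with probability $1/T$ and $f=1$ otherwise, and let type II have $f=2$. Both unweighted losses prefer type II.
- Let type I have $f=T$, and let type II have $f=T^2$ with probability $2/T^2$ and $f=1$ otherwise. Both weighted losses prefer type II.

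In each case type I carries a $1-o(1)$ share of the stream.

## 3. A Sharp Coverage Guarantee for BatchRank

A sub-batch contains on average $Kq$ keys that deserve a counter. Suppose this number is small. Then such a key is usually alone, and if it dominates the sub-batch, its standardized score hardly depends on its raw score. Suppose instead that $Kq$ is large. Then the standard deviation may be set by keys far above the cutoff, and mistakes near the cutoff barely move the objective. These two effects account for the whole worst case. Put

$$\Lambda=Kq+\frac1{Kq}.$$

### 3.1. An upper bound for every input

**Theorem 3.1.** *For every input, every $K\ge2$, every $q\in(0,1)$ and every predictor $g$,*

$$\Delta_q(g)^2\le50\,\Lambda\,R_K(g).$$

The proof tests each sub-batch against a vector that counts the pairs ordered wrongly across the cutoff. It uses only the first moment of the frequencies, so it applies to very skewed streams.

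In practice the model class need not contain $m$. Combining the theorem with Proposition 2.1 gives a statement that does not depend on how $J_K$ is scaled.

**Corollary 3.1.1.** *If $J_K(g)\ge J_K(g_0)$, then $\Delta_q(g)\le10\sqrt{\Lambda\,\mathbb E|g_0-m|}$. In particular, this holds when $g$ maximizes $J_K$ over any class containing $g_0$.*

### 3.2. A matching lower bound

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. For all $K\ge2$, $q\in(0,1/8]$ and $\delta\in[(4q)^{K-2},1]$, there are an input with $f=m(X)$ and predictors $g_0,g$ such that*

$$\mathbb E|g_0-m|\le\frac{C\delta^2}{\Lambda},\qquad J_K(g)>J_K(g_0),\qquad\Delta_q(g)\ge c\,\delta .$$

*In particular, $R_K(g)\le2C\delta^2/\Lambda$.*

The value $\delta=1$ is always allowed, so the factor $\Lambda$ is optimal in both Theorem 3.1 and its corollary. The square root is also optimal, down to losses that are exponentially small in $K$. When $Kq$ is far from $1$ in either direction, BatchRank can reject an almost exact predictor in favor of one that loses a constant share of the stream.

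## 4. Choosing the Sub-Batch Size

### 4.1. The exact tradeoff for a fixed input

The hard input in Theorem 3.2 depends on $K$. We now fix the input and study

$$\psi_K(\varepsilon)=\inf\{R_K(g):\Delta_q(g)\ge\varepsilon\},$$

the least that BatchRank can charge for losing coverage $\varepsilon$. Larger values give stronger guarantees.

Let $\tau$ be the cutoff, so that $\Pr[m>\tau]=q$. For the last $K-1$ keys of a sub-batch, define

$$c=\frac1{K-1}\sum_{j=2}^Km_j,\qquad s^2=\frac K{K-1}\sum_{j=2}^K(m_j-c)^2,$$

$$W_K=\mathbb E\left[\frac{s^2}{\big((\tau-c)^2+s^2\big)^{3/2}}\right].\tag{1}$$

**Theorem 4.1.** *Let $K\ge3$. Suppose that on an interval around $\tau$ the law of $m$ has a density $h$, which is continuous and positive at $\tau$. Then $0<W_K<\infty$, and as $\varepsilon\to0$,*

$$\psi_K(\varepsilon)=(1+o(1))\,\frac{W_K}{3\sqrt{h(\tau)}}\,\varepsilon^{3/2}.$$

The infimum is over all predictors, with no smoothness assumption. For a fixed input, the bound in Corollary 3.1.1 therefore improves to $(1+o(1))\big(6\eta\sqrt{h(\tau)}/W_K\big)^{2/3}$ as $\eta=\mathbb E|g_0-m|\to0$.

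The sub-batch size enters only through $W_K$. We write $K^*$ for any maximizer of $W_K$ over $K\ge3$.

### 4.2. Zipfian input

We model $n$ Zipfian keys with parameter $p$ by taking $m$ proportional to $U^{-p}$, with $U$ uniform on $[1/n,1]$. Let $\varphi(v)=v/(1+v)^{3/2}$, and define the *effective budget*

$$q_p=\begin{cases}q,&p>1/2,\\ q\ln(1/q),&p=1/2,\\ \dfrac{p^2}{(1-2p)(1-p)^2}\,q^{2p},&p<1/2.\end{cases}$$

For $p>1/2$, put $\alpha=1/(2p)$, and let $S_p$ be the positive stable variable with $\mathbb Ee^{-tS_p}=\exp(-\Gamma(1-\alpha)t^\alpha)$.

**Theorem 4.2.** *Fix $p>0$, and let $q\to0$ and $nq\to\infty$. If $K\ge3$ and $Kq_p\to\lambda\in[0,\infty]$, then $\tau W_K\to\Phi_p(\lambda)$. Here $\Phi_p(0)=\Phi_p(\infty)=0$, and otherwise*

$$\Phi_p(\lambda)=\begin{cases}\mathbb E\,\varphi(\lambda^{2p}S_p),&p>1/2,\\ \varphi(\lambda),&p\le1/2.\end{cases}$$

*Consequently $K^*=\Theta(1/q)$ for $p>1/2$, and $K^*\sim2/q_p$ for $p\le1/2$.*

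Below $p=1/2$, the standard deviation of a sub-batch comes from its many light keys. These provide a scale against which even a lone heavy key can be measured, so the best $K$ is much smaller than $1/q$.

For the classical Zipf law there is a closed form. Let $M(z)=e^{z^2/2}\int_z^\infty e^{-v^2/2}\,dv$.

**Corollary 4.2.1.** *With $z=\lambda\sqrt{\pi/2}$, we have $\Phi_1(\lambda)=\lambda\,(1-zM(z))$. This function has a unique maximizer $\lambda^*$, and $qK^*\to\lambda^*$ when $p=1$.*

The maximizer solves $z(2+z^2)M(z)=1+z^2$. Numerically, $\lambda^*\approx0.93$.

### 4.3. Unknown budgets

One predictor may have to serve sketches of several sizes. We can then draw $K$ from a distribution $\pi$, which gives the regret $R_\pi=\sum_K\pi_KR_K$. Let $C_\pi$ be the least constant such that $\Delta_q(g)^2\le C_\pi R_\pi(g)$ for all inputs, all predictors and all $q\in[q_0,1/8]$.

**Theorem 4.3.** *Let $0<q_0\le1/16$. Over single sub-batch sizes, the infimum of $C_\pi$ is $\Theta(q_0^{-1/2})$. Over all distributions it is $\Theta(\log(1/q_0))$, and the uniform distribution on $\{2,4,8,\ldots,2^{\lceil\log_2(1/q_0)\rceil}\}$ attains this order.*

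## 5. Comparison with Published Experiments

Table 1 compares Corollary 4.2.1 with the CAIDA coverages in Table 4 of Du et al. (2021). No parameter is fitted.

| Budget $q$ | 1% | 2% | 5% | 10% | 20% |
|---|---|---|---|---|---|
| $\Phi_1(64q)$ | **0.265** | **0.267** | 0.170 | 0.095 | 0.049 |
| $\Phi_1(8q)$ | 0.071 | 0.125 | **0.224** | **0.275** | **0.251** |
| Coverage (%), $K=64$ | **34.6** | **41.1** | 50.6 | 61.5 | 71.5 |
| Coverage (%), $K=8$ | 33.1 | 40.7 | **52.4** | **62.8** | **74.2** |

*Table 1.* Strength of the guarantee under Zipf's law, and reported coverage. The better entry of each pair is in bold.

The two theoretical curves cross near $q=4\%$, and the measured winner changes between 2% and 5%. The size $K=8$ also wins at the three larger budgets reported.

This agreement is suggestive only. The measurements are single runs, the formula is a limit, and our theorems concern guarantees rather than the outcome of a particular training procedure.

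## 6. Conclusion and Future Work

The sub-batch size is how the counter budget enters BatchRank. Choosing $K=\Theta(1/q)$ is necessary and sufficient for a worst-case guarantee that does not deteriorate as the budget shrinks. For a known input, the best local guarantee is found by maximizing the single expectation (1).

Our analysis concerns the population objective. It remains to understand how $K$ affects sample complexity and stochastic optimization, and to test the mixture of Theorem 4.3 on real streams.

## A. Proofs

### A.1. The geometry of one sub-batch

Unmarked norms are Euclidean. Let $\Pi$ be the projection of $\mathbb R^K$ that subtracts the mean, and let $\kappa=\|\Pi e_i\|=\sqrt{1-1/K}$. For every vector $v$,

$$\max_{i,j}|v_i-v_j|/\sqrt2\le\|\Pi v\|\le\kappa\|v\|_1 .$$

Put $u(v)=\Pi v/\|\Pi v\|$, with $u(v)=0$ for constant $v$. The standardized scores are $\sqrt K\,u(\boldsymbol g)$. Conditioning on the features and using symmetry gives $J_K(g)=\mathbb E\langle u(\boldsymbol g),\boldsymbol m\rangle/(K\kappa)$. Hence

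$$R_K(g)=\frac{\mathbb EL}K,\quad\text{where}\quad L=\rho\,\big(1-\langle u(\boldsymbol m),u(\boldsymbol g)\rangle\big)\ge0,\quad\rho=\frac{\|\Pi\boldsymbol m\|}\kappa .\tag{2}$$

**Lemma A.1.** *In every sub-batch:*

(a) $L\le2\|\Pi(\boldsymbol m-\boldsymbol g)\|/\kappa\le2\|\boldsymbol m-\boldsymbol g\|_1$;

(b) $L\cdot\max(\|\Pi\boldsymbol m\|,\|\Pi\boldsymbol g\|)\le3\|\boldsymbol m-\boldsymbol g\|^2$;

(c) $\|\Pi\boldsymbol m\|\,\|u(\boldsymbol m)-u(\boldsymbol g)\|^2\le2L$.

*Proof.* Let $v=\Pi\boldsymbol m$ and $v'=\Pi\boldsymbol g$. Then $\kappa L=\|v\|-\|v'\|+\langle u(v'),v'-v\rangle\le2\|v-v'\|$, which gives (a).

Parts (b) and (c) are immediate if $v$ or $v'$ vanishes. Otherwise $2\kappa L=\|v\|\,\|u(v)-u(v')\|^2$, which gives (c). Part (b) follows from this identity, the bound $\kappa\ge1/\sqrt2$, and the standard inequality $\|u(v)-u(v')\|\le2\|v-v'\|/\max(\|v\|,\|v'\|)$. ∎

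*Proof of Proposition 2.1.* The inequalities follow from (2) and Lemma A.1(a). For sharpness, let $m=1/\xi$ and $g=-1$ on a set of probability $\xi$, and let both vanish elsewhere. Sub-batches with exactly one key in this set give $R_K(g)\ge2(1-\xi)^{K-1}$, while $\mathbb E|g-m|=1+\xi$. Let $\xi\to0$. ∎

To isolate the first key, define the *elevation* $\vartheta(v)=\arcsin\langle u(v),\Pi e_1/\kappa\rangle$. With $c$ and $s$ as in Section 4.1, direct calculation gives

$$\rho=\sqrt{(m_1-c)^2+s^2},\qquad\sin\vartheta(\boldsymbol m)=\frac{m_1-c}\rho\quad(\text{if }\rho>0).$$

The same formulas for $\boldsymbol g$ show that $\vartheta(\boldsymbol g)$ is nondecreasing in $g_1$ when the other scores are fixed. Its sign is that of $g_1$ minus their mean.

Applying Cauchy–Schwarz to the components orthogonal to $\Pi e_1$ yields

$$L\ge\rho\,\big(1-\cos(\vartheta(\boldsymbol m)-\vartheta(\boldsymbol g))\big).\tag{3}$$

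This also holds when $u(\boldsymbol g)=0$, since $\cos\vartheta(\boldsymbol m)\ge0$. Equality holds if $s>0$ and $g_j=m_j$ for all $j\ge2$, because the orthogonal components then point in the same direction.

### A.2. Proof of Theorem 3.1

Write $\mu(A)=\mathbb E[m1_A]$ and $R=R_K(g)$.

**Lemma A.2.** *Let $A,B$ be disjoint sets with probabilities $0<a\le b$, such that $g(x)\le g(x')$ for all $x\in A$ and $x'\in B$. If $D=\mu(A)-\frac ab\mu(B)\ge0$, then*

$$D^2\le4R\left(\frac{2\mu(A\cup B)}{Kb}+5+2Kb\right).$$

*Proof.* Let $N_A$ and $N_B$ count the keys of the sub-batch in $A$ and $B$. Define $y_i=N_B1_A(X_i)-N_A1_B(X_i)$. For any vector $v$,

$$\langle\boldsymbol y,v\rangle=\sum_{i:X_i\in A}\ \sum_{j:X_j\in B}(v_i-v_j).$$

Thus $\Pi\boldsymbol y=\boldsymbol y$, $\langle\boldsymbol y,u(\boldsymbol g)\rangle\le0$, and $\mathbb E\langle\boldsymbol y,\boldsymbol m\rangle=K(K-1)bD$. By Lemma A.1(c),

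$$\langle\boldsymbol y,\boldsymbol m\rangle\le\|\Pi\boldsymbol m\|\,\langle\boldsymbol y,u(\boldsymbol m)-u(\boldsymbol g)\rangle\le\sqrt{2L\,\|\boldsymbol y\|^2\|\boldsymbol m\|_1}.$$

Taking expectations and applying Cauchy–Schwarz,

$$\big(K(K-1)bD\big)^2\le2KR\cdot\mathbb E\big[\|\boldsymbol y\|^2\|\boldsymbol m\|_1\big].\tag{4}$$

We have $\|\boldsymbol y\|^2=N_AN_B(N_A+N_B)$. Let $N'$ count the keys among $X_3,\ldots,X_K$ that lie in $A\cup B$, and let $S'=\sum_{j\ge3}m_j$. By symmetry, the expectation in (4) equals

$$K(K-1)\,\mathbb E\big[1_A(X_1)1_B(X_2)(m_1+m_2+S')(2+N')\big].$$

Put $\mu_0=\mu(A\cup B)\le1$. The pair $(N',S')$ is independent of $(X_1,X_2)$, and

$$\mathbb E[1_A(X_1)1_B(X_2)(m_1+m_2)]\le b\mu_0,\qquad\mathbb EN'\le2Kb,$$

$$\mathbb E[S'(2+N')]=(K-2)\big(2+\mu_0+(K-3)(a+b)\big)\le K(3+2Kb).$$

So the expectation in (4) is at most $K(K-1)\big[b\mu_0(2+2Kb)+b^2K(3+2Kb)\big]$. Substitute this into (4), and use $K/(K-1)\le2$ and $\mu_0\le1$. ∎

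Now put $\lambda=Kq$, and assume $\Delta=\Delta_q(g)>0$. Let $H$ and $H^*$ be the sets screened by $g$ and $m$. The sets $A=H^*\setminus H$ and $B=H\setminus H^*$ have the same probability $a\in(0,q]$, and $\Delta=\mu(A)-\mu(B)$. Since $\mathbb Em=1$, we have $m\le1/q$ outside $H^*$.

*Case 1: $a\ge q\Delta/3$.* Here $\mu(A\cup B)=\Delta+2\mu(B)\le5a/q$. Lemma A.2 for the pair $(A,B)$ gives

$$\Delta^2\le R\,(40/\lambda+20+8\lambda).$$

*Case 2: $a<q\Delta/3$.* Apply the lemma to the pair $(A,H)$, for which $D\ge\Delta-a/q\ge2\Delta/3$. This gives

$$\Delta^2\le9R\,(2/\lambda+5+2\lambda).$$

Since $\Lambda\ge2$, both bounds are at most $50\Lambda R$. ∎

Corollary 3.1.1 follows because $R_K(g)\le R_K(g_0)\le2\,\mathbb E|g_0-m|$.

### A.3. Proof of Theorem 3.2

All quantities in the theorem scale linearly when $m$ and the predictors are multiplied by a common positive constant. We therefore normalize $\mathbb Em$ at the end. Put $\lambda=Kq$ and $\beta=\min(\lambda,1/\lambda)$, so that $q/K\le\beta\le2/\Lambda$.

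Let $X$ be uniform on $(0,1]$, and define the nonincreasing function

$$m(x)=\begin{cases}4/q+K\min\{1,(Kx)^{-2}\},&x\le q/2,\\(2+\delta)/q,&x\in A=(q/2,3q/2],\\(2-\delta)/q,&x\in B=(3q/2,5q/2],\\0,&x>5q/2.\end{cases}$$

Then $6\le\mathbb Em\le8$. Let $g$ be $m$ with its values on $A$ and $B$ exchanged. For every way of breaking ties, $\Delta_q(g)=\delta$.

**The regret of $g$.** We divide the sub-batches into three kinds.

First, if at most one $m_i$ is nonzero, then $\boldsymbol g$ is a positive multiple of $\boldsymbol m$, and $L=0$.

Second, all $m_i$ are nonzero with probability $(5q/2)^K$. Lemma A.1(a) always gives $L\le4K\delta/q$. These sub-batches contribute to $R_K(g)$ at most

$$25\,\delta q\,(5/8)^{K-2}(4q)^{K-2}\le50\,\delta^2q/K\le50\,\delta^2\beta .$$

Third, every remaining sub-batch has a zero entry, so $\|\Pi\boldsymbol m\|\ge\max_im_i/\sqrt2$. If $N$ of its keys lie in $A\cup B$, Lemma A.1(b) gives $L\le17\delta^2N/(q^2\max_im_i)$. Let $T=\min_{j\ge2}X_j$. By symmetry, these sub-batches contribute at most

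$$\frac{34\delta^2}q\ \mathbb E\left[\frac{1}{m(T)};\ T\le\frac{5q}2\right].$$

We bound this expectation in two ways. Since $m\ge1/q$ on its support, it is at most $5\lambda q/2$. On the support we also have $1/m(x)\le(1+K^2x^2)/K+2x$. As $\mathbb ET=1/K$ and $\mathbb ET^2\le2/K^2$, the expectation is at most $5/K$. The contribution is thus at most $170\,\delta^2\beta$.

In total, $R_K(g)\le220\,\delta^2\beta$.

**An accurate predictor with larger regret.** Let $g_0$ be the function $m$ above, and put $\eta=250\,\delta^2\beta$. Now change both $m$ and $g$ to $\eta/\xi$ on $(1-\xi,1]$, and let $\xi\to0$ with the other parameters fixed. For the new input,

$$\mathbb E|g_0-m|=\eta,\qquad\Delta_q(g)=\delta-o(1),\qquad R_K(g)\le220\,\delta^2\beta+o(1).$$

The last bound holds because $L\le4K\delta/q$ remains true for $g$.

Suppose $X_1$ is the only key in $(1-\xi,1]$. Then $\vartheta(\boldsymbol g_0)\le0$, while $\vartheta(\boldsymbol m)\to\pi/2$ and $\rho\sim\eta/\xi$, uniformly over the other keys. By (3) and symmetry,

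$$R_K(g_0)\ge\xi(1-\xi)^{K-1}\cdot(1-o(1))\,\eta/\xi=\eta-o(1).$$

For small $\xi$ we therefore have $J_K(g)>J_K(g_0)$ and $\Delta_q(g)\ge\delta/2$. Finally, divide everything by $\mathbb Em\in[6,258]$. The bound on $R_K(g)$ in the theorem follows from Proposition 2.1. ∎

### A.4. Proof of Theorem 4.1

Constants in this proof may depend on $K$, $q$ and the input. Write $h_0=h(\tau)$ and $Z=(X_2,\ldots,X_K)$, and let $w(Z)$ be the integrand in (1). Put $d=\max_{j\ge2}|m_j-\tau|$. The sub-batch with $m_1=\tau$ has $\rho\ge d/\sqrt2$, so

$$w(Z)\le\sqrt2/d.\tag{5}$$

Since $K\ge3$, we have $\Pr[d\le y]=O(y^2)$. Hence $\mathbb E[1/d]<\infty$ and $W_K<\infty$. Also $s>0$ with positive probability, so $W_K>0$.

For fixed $Z$ with $s>0$, write $\rho_Z(y)$ and $\vartheta_Z(y)=\arctan((y-c)/s)$ for the values of $\rho$ and $\vartheta(\boldsymbol m)$ when $m_1=y$. Then $w(Z)=\rho_Z(\tau)\,\vartheta_Z'(\tau)^2$.

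**Upper bound.** For small $\delta$, call $\{|m-\tau|\le\delta\}$ the window. Let $g=\tau-\delta(m-\tau)$ in the window and $g=m$ outside it. This reverses the order within the window. The keys screened there are those with $m\in[\tau-\delta,\tau+o(\delta)]$, so

$$\Delta_q(g)=(1+o(1))\,h_0\delta^2 .$$

Sub-batches with no key in the window have $L=0$.

Sub-batches with at least two keys in the window have probability $O(\delta^2)$. If such a sub-batch has a key with $|m_j-\tau|>\sqrt\delta$, then $L=O(\delta^{3/2})$ by Lemma A.1(b). The others have probability $O(\delta^{5/2})$, since $K\ge3$, and satisfy $L=O(\delta)$ by Lemma A.1(a). Together they contribute $o(\delta^3)$.

Now suppose that only $X_1$ is in the window, and write $m_1=\tau+\delta y$. Then $\|\Pi\boldsymbol g\|\ge(d-\delta^2)/\sqrt2\ge d/(2\sqrt2)$, so Lemma A.1(b) gives the integrable bound $L/\delta^2=O(1/d)$. If $s>0$, equality in (3) gives $L/\delta^2\to w(Z)y^2/2$. If $s=0$, then $L=w(Z)=0$. By symmetry and dominated convergence,

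$$R_K(g)=(1+o(1))\,\delta^3h_0W_K\int_{-1}^1\frac{y^2}2\,dy=(1+o(1))\,\frac{h_0W_K\delta^3}3 .$$

Take $\delta=(1+\gamma)\sqrt{\varepsilon/h_0}$, where $\gamma>0$ is an arbitrarily small constant.

**Lower bound.** Take any sequence $\varepsilon\to0$ and predictors with $\Delta=\Delta_q(g)\ge\varepsilon$. We may assume that $R=R_K(g)=O(\varepsilon^{3/2})$. Let $H$ be the screened set, and put $A=\{m>\tau\}\setminus H$ and $B=H\cap\{m\le\tau\}$. These sets have equal probability, so for every real $t$,

$$\Delta=\mathbb E[(m-t)1_A+(t-m)1_B].\tag{6}$$

Theorem 3.1 gives $\Delta\to0$. Taking $t=\tau$ in (6) shows that $\Pr[A\cup B]\le\Pr[|m-\tau|\le y]+\Delta/y$ for all $y>0$. Thus $\Pr[A\cup B]\to0$.

Fix a small $r>0$. Let $I=[\tau-r,\tau+r]$ and $h_r=\sup_Ih$.

*Step 1: mistakes far from the cutoff are negligible.* The set $V=\{\tau<m\le\tau+r/2\}\setminus A$ lies in $H$, and its probability is eventually bounded below. Suppose $X_1\in A$ has $m_1>\tau+r$, and all the other keys lie in $V$. Then

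$$\vartheta(\boldsymbol g)\le0,\qquad m_1-c\ge\frac{m_1-\tau}2\ge\frac r2,\qquad s\le\frac{\sqrt K\,r}2 .$$

Hence $\vartheta(\boldsymbol m)\ge\arctan(K^{-1/2})$, and (3) gives $L=\Omega(m_1-\tau)$. The same argument applies to keys of $B$ with $m<\tau-r$, using the unscreened set $\{\tau-r/2\le m\le\tau\}\setminus B$ in place of $V$. Therefore

$$F:=\mathbb E\big[|m-\tau|\,1_{A\cup B}\,1\{m\notin I\}\big]=O_r(R)=o(\varepsilon).$$

*Step 2: a second moment bound.* For $t\in I$, define

$$Y_t=\big((m-t)_+1_A+(t-m)_+1_B\big)\,1\{m\in I\}.$$

If $m\notin I$, then $|m-t|\le2|m-\tau|$. So (6) gives $\mathbb EY_t\ge\varepsilon'$, where $\varepsilon'=\varepsilon-2F\sim\varepsilon$. Whenever $Y_t$ is nonzero, it equals $|m-t|$ and $m\in I$. Hence for any $\delta>0$,

$$\mathbb EY_t-\frac{\mathbb EY_t^2}\delta\le h_r\int_{\mathbb R}\Big(|y|-\frac{y^2}\delta\Big)_+dy=\frac{h_r\delta^2}3 .$$

Choosing $\delta=\sqrt{\varepsilon'/h_r}$ yields

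$$\mathbb EY_t^2\ge\frac{2\,\varepsilon'^{3/2}}{3\sqrt{h_r}}\qquad\text{for every }t\in I.\tag{7}$$

*Step 3: fixing the other keys.* Fix $Z$ with $s>0$. Since $\vartheta(\boldsymbol g)$ is nondecreasing in $g_1$, there is a $\theta$ such that $\vartheta(\boldsymbol g)\le\theta$ for $X_1\in A$ and $\vartheta(\boldsymbol g)\ge\theta$ for $X_1\in B$. Choose $t\in I$ with $\vartheta_Z(t)$ closest to $\theta$.

If $X_1\in A$ and $t<m_1\le\tau+r$, then $t$ is not the right endpoint of $I$, so $\theta\le\vartheta_Z(t)$. Thus

$$\vartheta(\boldsymbol m)-\vartheta(\boldsymbol g)\ge\vartheta_Z(m_1)-\vartheta_Z(t)>0 .$$

The mirror statement holds for $B$. By (3), $L\ge\frac12w_r(Z)Y_t(X_1)^2$, where

$$w_r(Z)=\inf_{y,y'\in I,\ y\ne y'}\frac{2\rho_Z(y)\big(1-\cos(\vartheta_Z(y)-\vartheta_Z(y'))\big)}{(y-y')^2}.$$

Set $w_r(Z)=0$ when $s=0$. Then $w_r\uparrow w$ as $r\downarrow0$.

The $K$ events "$X_i$ is the only key in $A\cup B$" are disjoint and symmetric. Consider the first, and integrate over $X_1$ using (7). This is valid although $t$ depends on $Z$, because (7) holds for every $t\in I$. We obtain

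$$R\ge\frac{\varepsilon'^{3/2}}{3\sqrt{h_r}}\ \mathbb E\big[w_r(Z);\ X_2,\ldots,X_K\notin A\cup B\big].$$

Since $\Pr[A\cup B]\to0$, it follows that $\liminf R/\varepsilon^{3/2}\ge\mathbb Ew_r/(3\sqrt{h_r})$. Let $r\downarrow0$ and apply monotone convergence. ∎

### A.5. Proofs of Theorem 4.2 and Corollary 4.2.1

Put $q'=q+(1-q)/n\sim q$ and $Y_j=m_j/\tau=(q'/U_j)^p$. Let $\bar Y$ be the mean of $Y_2,\ldots,Y_K$, and set

$$V=\sum_{j\ge2}Y_j^2,\qquad Q=\sum_{j\ge2}(Y_j-\bar Y)^2=V-(K-1)\bar Y^2 .$$

Then

$$\tau W_K=\mathbb E\left[\frac{Q/\kappa^2}{\big((1-\bar Y)^2+Q/\kappa^2\big)^{3/2}}\right].\tag{8}$$

By (5), the integrand is at most $\sqrt2/\max(|Y_2-1|,|Y_3-1|)$. The density of $Y_j$ on $[1/2,3/2]$ is uniformly bounded, so this bound has a uniformly bounded moment of order $3/2$. The integrands are therefore uniformly integrable, and it suffices to find their limit in distribution.

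**The case $\lambda<\infty$, $p\ge1/2$.** For $t>0$,

$$\mathbb E\big[1-e^{-tY_2^2}\big]=\frac{q'}{1-1/n}\int_{1/(nq')}^{1/q'}\big(1-e^{-tx^{-2p}}\big)\,dx .$$

This is asymptotic to $q_p\Gamma(1-\alpha)t^\alpha$ for $p>1/2$, and to $q_pt$ for $p=1/2$. By convergence of Laplace transforms, $V$ tends in distribution to $\lambda^{2p}S_p$ or to $\lambda$, respectively.

If $\lambda=0$, then $Q\le V$ and $\bar Y^2\le V$ both tend to zero in probability, and so does the integrand.

If $\lambda>0$, then $K\to\infty$, and it remains to show that $\sum_jY_j/\sqrt K\to0$ in probability. For $p=1/2$, the sum has expectation $O(K\sqrt q)=o(\sqrt K)$. For $p>1/2$, fix $\gamma>0$. With probability $1-O(\gamma)$, all $U_j$ are at least $\gamma/K$. Moreover,

$$\mathbb E\sum_jY_j1\{U_j\ge\gamma/K\}=O_\gamma\big(K^{\max(1-p,0)}\ln K\big)=o(\sqrt K).$$

Markov's inequality, followed by $\gamma\to0$, proves the claim. Hence $\bar Y\to0$ and $V-Q\to0$ in probability, and (8) has the stated limit.

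**The case $\lambda<\infty$, $p<1/2$.** If $\lambda=0$, then $\mathbb EV=O(Kq^{2p})\to0$, and we conclude as above. Otherwise $K\to\infty$. The variables $U^{-2p}$ are uniformly integrable in $n$, and

$$\operatorname{Var}(U^{-p})\to\frac1{1-2p}-\frac1{(1-p)^2}=\frac{p^2}{(1-2p)(1-p)^2}.$$

The weak law of large numbers gives $Q\to\lambda$ and $\bar Y\to0$ in probability.

**The case $\lambda=\infty$.** The quantity $Q=\min_y\sum_j(Y_j-y)^2$ cannot decrease when a key is added. Compare with sub-batches of size $\lfloor\lambda'/q_p\rfloor$, for arbitrarily large fixed $\lambda'$. This shows that $Q\to\infty$ in probability. The integrand is at most $Q^{-1/2}$, so it tends to zero.

**Maximizers.** The same bound shows that $W_K\to0$ as $K\to\infty$ for fixed $q$ and $n$, so $K^*$ exists. Along any subsequence with $K^*q_p\to\lambda\in[0,\infty]$, comparison with $K=\lfloor\lambda'/q_p\rfloor$ gives $\Phi_p(\lambda)\ge\Phi_p(\lambda')>0$ for all $\lambda'\in(0,\infty)$. Thus every limit point of $K^*q_p$ maximizes $\Phi_p$ and lies in $(0,\infty)$. Finally, $\varphi$ has its unique maximum at $2$. ∎

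*Proof of Corollary 4.2.1.* For a standard normal variable $G$, we have $\mathbb Ee^{-t/G^2}=e^{-\sqrt{2t}}$. So $S_1$ has the law of $\pi/(2G^2)$, and

$$\Phi_1(\lambda)=\mathbb E\frac{z^2|G|}{(G^2+z^2)^{3/2}}=\sqrt{\frac2\pi}\,z^2e^{z^2/2}\int_z^\infty v^{-2}e^{-v^2/2}\,dv=\lambda\,(1-zM(z)).$$

Here we substituted $v^2=G^2+z^2$ and integrated by parts.

The function $x\mapsto\varphi(e^x)$ is log-concave. So is the density of $\ln G^2$, which is proportional to $\exp(x/2-e^x/2)$. Convolution preserves log-concavity (Prékopa, 1973), so $\Phi_1$ is log-concave in $\ln\lambda$, and its maximizers form an interval. Since $\Phi_1$ is analytic and not constant, this interval is a point. ∎

### A.6. Proof of Theorem 4.3

For a single size $K$, Theorem 3.1 and Theorem 3.2 with $\delta=1$ show that $C_\pi$ has the order of

$$\max_{q\in[q_0,1/8]}\Lambda=\Theta\Big(K+\frac1{Kq_0}\Big).$$

The minimum over $K$ is $\Theta(q_0^{-1/2})$.

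Next let $\pi$ be the stated uniform distribution, which has $\ell=\lceil\log_2(1/q_0)\rceil$ sizes. For each $q\in[q_0,1/8]$, one of them satisfies $1\le Kq<2$. For this size, $\Lambda\le5/2$ and $R_K\le\ell R_\pi$. Hence $C_\pi\le125\,\ell$.

For the lower bound we use an input that does not depend on $K$. Let $m$ equal $3/(4q)$ and $1/(4q)$ on two disjoint sets of probability $q$, and $0$ elsewhere. Let $g_q$ exchange the two nonzero values, so that $\Delta_q(g_q)=1/2$.

Let $N$ count the nonzero entries of $\boldsymbol m$. If $N\le1$, then $L=0$. In general, Lemma A.1(a) gives $L\le\min(N,\sqrt{2N})/q$. Since $\mathbb E[N;N\ge2]\le(2Kq)^2$ and $\mathbb E\sqrt N\le\sqrt{2Kq}$,

$$R_K(g_q)\le\min\big\{4Kq,\ 2(Kq)^{-1/2}\big\}.$$

For each $K$, the right side sums to at most $15$ over all budgets $q$ that are powers of two. The interval $[q_0,1/8]$ contains $\ell'=\lfloor\log_2(1/q_0)\rfloor-2$ such budgets. For any $\pi$, one of them therefore has $R_\pi(g_q)\le15/\ell'$. It follows that $C_\pi\ge\ell'/60$. ∎
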